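\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\lo}{\underline{p}}
\newcommand{\up}{\overline{p}}
\newcommand{\VMG}{\textsf{VMG}}
\newcommand{\GMG}{\textsf{GMG}}
\newcommand{\DMG}{\textsf{DMG}}

\title{Incentivize the Gap: Logarithmic Regret and\\ Minimax Rates for General-sum Markov Games}
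\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online equilibrium learning in $N$-player general-sum Markov games with horizon $H$, a $d$-dimensional linear mixture kernel, and KL regularization of strength $\beta\ge0$. Yang, Dai, Xiao and Chi gave a bonus-free algorithm that uses $N+1$ trajectories per round, with stated regret $\tO(d\sqrt{H^3T})$ for every $\beta$. We give a bonus-free algorithm that uses two trajectories per round and has regret $\tO(\min\{d\sqrt{H^3T},\,d^2H^3/\beta\}+d^2H^3)$. The bound is polylogarithmic in $T$ when $\beta>0$, and does not depend on the numbers of players, states or actions. It holds for coarse correlated equilibria found by convex programming, through a refinement whose gap is of second order in the model error. A second algorithm, based on experimental design, replaces $d^2$ in the sample complexity by $d\min\{d,\log(|\cS||\cA|)\}$. With a new lower bound, this shows that the minimax number of trajectories for accuracy $\varepsilon$ is $dH^3/(\varepsilon\max\{\varepsilon,\beta\})$ when $\varepsilon,\beta\lesssim H^{-2}$, up to logarithmic factors that include one factor $\log(|\cS||\cA|)$.
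\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Agents that share an unknown environment must learn its dynamics while they search for an equilibrium. Markov games are the usual model of this task. Each player is often charged a Kullback--Leibler (KL) penalty for moving away from a reference policy, and one would like to know how much data the penalty saves.

Yang, Dai, Xiao and Chi \cite{yang} proposed \VMG, which explores a general-sum Markov game without bonus functions. It tilts the likelihood towards models with large best-response values. For linear mixture kernels, their main theorem \cite[Theorem 2]{yang} states a regret of $\tO(d\sqrt{H^3T})$. This gives $\tO(Nd^2H^3/\varepsilon^2)$ trajectories for an $\varepsilon$-approximate coarse correlated equilibrium (CCE). The cost grows with the number of players and does not fall as the penalty $\beta$ grows.

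Later work showed that regularization can help. Nayak et al.\ \cite{nayak} obtained logarithmic regret in two-player zero-sum games, using bonuses. For one-step general-sum games with offline data, Chen and Zhang \cite{cz} proved a $1/n$ rate for Nash equilibria (NE), which are hard to compute. Their tractable CCE has rate $1/\sqrt n$, because correlation stops the first-order errors from cancelling. They leave Markov games open. This leads to our question.
\begin{center}
\emph{Is logarithmic regret possible in general-sum Markov games, with no bonuses and no Nash oracle,\\ and how many trajectories does the regularized problem require?}
\end{center}

\subsection{Contribution}

We keep the model and assumptions of \cite{yang}, and measure the largest deviation gain among the players in place of the average. Write $\kappa=\min\{d,\log(|\cS||\cA|)\}$, where $\cA$ is the joint action space.
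\begin{itemize}
\item We introduce \emph{stable equilibria}, a refinement of CCE defined by convex constraints at each state. Their gap is of second order in the model error (Lemma~\ref{lm:perturb}).
\item We propose \GMG, a gap-incentivized Markov game solver. It uses no bonuses or confidence sets, and collects two trajectories per round. Its regret is $\tO(\min\{d\sqrt{H^3T},d^2H^3/\beta\}+d^2H^3)$ (Theorem~\ref{thm:gmg}).
\item We propose \DMG, a design-based solver that does use confidence intervals. Its regret is $\tO(\min\{\sqrt{d\kappa H^3T},d\kappa H^3/\beta\}+d\kappa H^5)$, with a guarantee for every iterate (Theorem~\ref{thm:dmg}).
\item We prove a lower bound that matches the first entry of this minimum, including $\kappa$, and matches the second up to the factor $\kappa\le\log(|\cS||\cA|)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
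\toprule
& Bonus-free & Trajectories for an $\varepsilon$-CCE & Range\\
\midrule
\VMG\ \cite{yang}, as stated & yes & $Nd^2H^3/\varepsilon^2$ & $\beta\ge 0$\\
\GMG\ (Theorem~\ref{thm:gmg}) & yes & $d^2H^3/(\varepsilon\max\{\varepsilon,\beta\})$ & $\varepsilon,\beta\le1$\\
\DMG\ (Theorem~\ref{thm:dmg}) & no & $d\kappa H^3/(\varepsilon\max\{\varepsilon,\beta\})$ & $\varepsilon,\beta\le H^{-2}$\\
Lower bound (Theorem~\ref{thm:lower}) & & $dH^3/(\varepsilon\max\{\varepsilon/\kappa,\beta\})$ & small $\varepsilon$\\
\bottomrule
\end{tabular}
\caption{General-sum linear mixture Markov games. Logarithms of $d$, $H$, $1/\varepsilon$ and $1/\delta$ are omitted.}
\end{table}

We compare with the bound of \cite{yang} as stated, but do not rely on it. In the February 2025 version, the proof of Lemma~9 bounds $(\int(P-P')V)^2$ by $4\|V\|_\infty D_{\mathsf{TV}}^2(P,P')$, where $\|V\|_\infty^2$ is needed. With the square restored, that argument yields $\tO(dH^2\sqrt T)$. Our horizon dependence comes from a variance argument.

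\subsection{Related work}

\paragraph{Fast rates from KL regularization.}
Zhao et al.\ \cite{zhao} proved logarithmic regret for a single agent, and Ji et al.\ \cite{ji} studied the optimal regret for multi-armed bandits. For discounted tabular MDPs with a simulator, Liu \cite{aliu} established the sample complexity $|\cS||\cA|H^3/(\varepsilon\max\{\varepsilon,\beta\})$, with $H$ the effective horizon. Our rate has the same form, in a setting with exploration, function approximation and many players. For zero-sum games, the regret in \cite{nayak} is $\tO(d^2/\beta)$ for matrix games and $\tO(d^3H^7/\beta)$ for Markov games. The latter uses linear value approximation, which is a different model from ours. Offline zero-sum Markov games are treated in \cite{offline}. The general-sum NE bound of \cite{cz} contains a factor $\exp(N/\beta)$.

\paragraph{Linear mixture models.}
Without regularization, bonus-based methods are nearly minimax optimal for MDPs \cite{zgs} and zero-sum games \cite{czg}. Reward-free exploration needs $\tO(d^2H^3/\varepsilon^2)$ trajectories when $d>H$ and $\varepsilon\le H/\sqrt d$ \cite{plugin}, which already suggests that bonuses can remove the factor $N$ at $\beta=0$. Our use of Hellinger distance with variances follows Wang et al.\ \cite{wang}. Our potential argument adapts $\ell_1$ Lewis weights \cite{cp,wy}. \DMG\ also draws on experimental design over policies \cite{wj}, and on the use of independent samples to trade a dimension factor for a union bound \cite{auer}.

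\paragraph{Value-biased estimation.}
Biasing the likelihood by a value goes back to Kumar and Becker \cite{kb}, and was developed for function approximation in \cite{mex,yang}. We bias it by the logarithm of the equilibrium gap.

\paragraph{Refinements of CCE.}
First-order equilibria \cite{ahunbay} and expected variational inequalities \cite{evi} impose a linearized no-deviation condition on distributions over strategy profiles. They motivated Definition~\ref{def:stable}, which instead constrains the joint action distribution directly.

\subsection{Paper organization and notation}

Section~\ref{sec:gmg} presents \GMG, and Section~\ref{sec:dmg} presents \DMG\ and the lower bound. Section~\ref{sec:end} lists what remains open. All proofs are in the appendix.

\paragraph{Notation.}
Fix the number of rounds $T$ and $\delta\in(0,1)$, and set $L=\log(16dHT/\delta)$ and $\lambda=1/(4d)$. The symbol $\lesssim$ hides absolute constants. The symbol $\tO$ hides powers of $L$ and $\log(1/\varepsilon)$, and never a dependence on $N$, $|\cS|$ or $|\cA|$. We write $x\wedge y=\min\{x,y\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$, and read $0/0$ as $0$ in sums. When $\beta=0$, an entry of a minimum that divides by $\beta$ is omitted.

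\section{Bonus-free Learning in General-sum Markov Games}\label{sec:gmg}

\subsection{Problem setting}

\paragraph{Game and values.}
The state space $\cS$ and the joint action space $\cA=\prod_{n=1}^N\cA_n$ are finite. The rewards $r_h^n\in[0,1]$ and the initial distribution $\rho$ are known. A model $f$ specifies kernels $P_{f,h}(\cdot|s,a)$ for $h\in[H]$, and the true model $f^\star$ is unknown. A Markov policy $\pi$ specifies distributions $\pi_h(s)\in\Delta(\cA)$, with marginals $\pi_h^n(s)$ for player $n$ and $\pi_h^{-n}(s)$ for the others. Its trajectory law under $f$ is $\PP_f^\pi$, with expectation $\E_f^\pi$. Player $n$ has value
\[
V_{f,h,n}^\pi(s)=\E_f^\pi\Big[\sum_{i=h}^H\Big(r_i^n(s_i,a_i)-\beta\,\KL\big(\pi_i^n(s_i)\,\|\,\pi_{\mathsf{ref},i}^n(s_i)\big)\Big)\,\Big|\,s_h=s\Big],
\]
and we put $V_{f,n}^\pi(\rho)=\E_{s\sim\rho}V_{f,1,n}^\pi(s)$. We take the reference policies to have full support. This loses nothing: they play no role if $\beta=0$, and otherwise the unsupported actions can be deleted state by state.

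\paragraph{Goal: regret minimization.}
Define
\[
\Gap_f(\pi)=\max_{n\in[N]}\max_{\mu^n}\Big(V_{f,n}^{\mu^n\times\pi^{-n}}(\rho)-V_{f,n}^\pi(\rho)\Big)_+,\qquad \Gap=\Gap_{f^\star},
\]
where $\mu^n$ ranges over the policies of player $n$. A \emph{best response} always means one that is optimal from every step and state. A policy with $\Gap(\pi)\le\varepsilon$ is an $\varepsilon$-CCE, and it is an $\varepsilon$-NE if it is also a product policy.

As in \cite{yang}, the learner proposes a policy $\pi_t$ in round $t$ and collects trajectories, which may come from other policies. We bound $\Reg(T)=\sum_{t\le T}\Gap(\pi_t)$. This is at least the regret of \cite{yang}, which averages over players.

\subsection{Algorithm development}

\paragraph{An arbitrary CCE is fragile.}
Consider a stage game with two players, actions $\pm1$, uniform references and constant estimated payoffs. The uniform distribution on $\{a^1=a^2\}$ is a CCE for every $\beta$. If the true payoff of player 1 differs from the estimate by $-\eta a^1a^2$, that player gains $\eta$ by randomizing independently. The gap is of first order however large $\beta$ is. We therefore require each deviation to lose an amount that reflects how far it moves the \emph{joint} distribution.

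\begin{defn}[stable equilibrium]\label{def:stable}
Given a model $g$ and a policy $\pi$, define for $q\in\Delta(\cA)$
\[
U_{h,s,n}(q)=\E_{a\sim q}\big[r_h^n(s,a)+P_{g,h}V_{g,h+1,n}^\pi(s,a)\big]-\beta\,\KL\big(q^n\,\|\,\pi_{\mathsf{ref},h}^n(s)\big).
\]
The policy $\pi$ is \emph{stable for $g$} if, for all $h,s,n$ and all $y\in\Delta(\cA_n)$, the distribution $q=\pi_h(s)$ satisfies
\begin{equation}\label{eq:stable}
U_{h,s,n}(y\times q^{-n})+\beta\,\KL(y\times q^{-n}\,\|\,q)\le U_{h,s,n}(q).
\end{equation}
For $\beta=0$ the KL terms are omitted.
\end{defn}

\begin{prop}\label{prop:stable}
Every model has a stable product policy, and every stable policy is a CCE of its model. Given the values at step $h+1$, condition \eqref{eq:stable} at $(h,s)$ is a feasible system of $\sum_n|\cA_n|$ convex inequalities in $q$.
\end{prop}

So a stable policy is found by backward induction, with one convex program per state and step. For $\beta=0$ this is the usual linear program for a CCE.

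\paragraph{Gap-incentivized model updates.}
Let $\cF=\prod_h\Theta_h$ be the model class. Let $\cL_{t,h}(f)=-\sum\log P_{f,h}(s'|s,a)$, summed over the step-$h$ transitions seen before round $t$. The maximum likelihood estimate $\widehat f_t$ minimizes every $\cL_{t,h}$. Define the excess loss
\[
\cE_t(f)=\max_{h\in[H]}\big\{\cL_{t,h}(f)-\cL_{t,h}(\widehat f_t)\big\}.
\]
Algorithm~\ref{alg:gmg} explores with the model that minimizes $\cE_t(f)-\alpha\log\Gap_f(\pi_t)$. The logarithm makes the incentive insensitive to the scale of the gap, so one $\alpha$ serves every $\beta$. The maximum over $h$ keeps the excess loss of $f^\star$ at order $d$, where a sum would give order $dH$.

\begin{algorithm}[h]
\caption{Gap-incentivized Markov Game solver (\GMG)}\label{alg:gmg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Compute $\widehat f_t$, and propose a policy $\pi_t$ that is stable for $\widehat f_t$.
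\STATE Let $f_t\in\cF$ maximize $\Gap_f(\pi_t)\exp(1-\cE_t(f)/\alpha)$, and let $C_t$ be the maximum.
\STATE Pick a player $n$ with the largest deviation gain under $f_t$. Let $\widetilde\pi_t$ combine $\pi_t^{-n}$ with that player's best response under $f_t$.
\STATE Collect one trajectory from $\pi_t$ and one from $\widetilde\pi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As with \VMG, the model update is nonconvex in general, and we assume that the optimization steps are solved exactly.

\subsection{Theoretical guarantee}

The following combines Assumptions 4 and 5 of \cite{yang}.

\begin{asmp}[realizable linear mixture]\label{asmp}
For $f\in\cF$, the function $P_{f,h}(s'|s,a)=\phi_h(s,a,s')^\top f_h$ is a transition kernel, and $f_h\in\Theta_h\subseteq\mathbb R^d$ has $\|f_h\|_2\le\sqrt d$. The features are known, $\|\phi_h\|_2\le1$, and each coordinate of $\phi_h$ is a transition kernel. Finally, $f^\star\in\cF$.
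\end{asmp}

Passing to closures, we take each $\Theta_h$ compact. The upper bounds use the conditions on the features only through
\begin{equation}\label{eq:feat}
\textstyle\sum_{s'}\|\phi_h(s,a,s')\|_2\le d.
\end{equation}

\begin{thm}\label{thm:gmg}
Under Assumption~\ref{asmp}, run \GMG\ with $\alpha=6dL$. For every $N$, every $\beta\ge0$ and all reference policies, with probability at least $1-\delta$ we have $\Gap(\pi_t)\le C_t$ for all $t\le T$, and
\[
\Reg(T)\le\sum_{t=1}^TC_t\lesssim L^3\Big(\min\Big\{d\sqrt{H^3T},\ \frac{d^2H^3}{\beta}\Big\}+d^2H^3\Big).
\]
\end{thm}

The additive term is dominated when $\beta\le1$ and $T\ge d^2H^3$. The learner knows $C_t$ and can return the policy with the smallest one. For $\varepsilon,\beta\le1$ this is an $\varepsilon$-CCE after $\tO\big(d^2H^3/(\varepsilon\max\{\varepsilon,\beta\})\big)$ trajectories, which saves a factor $N\max\{1,\beta/\varepsilon\}$ over \cite{yang}. If the equilibrium step returns stable product policies, the same bounds hold for NE.

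Both of our upper bounds rest on one perturbation inequality. For models $f,g$, define
\begin{gather*}
\ell_h^{f,g}(s,a)=\sum_{s'}\Big(\sqrt{P_{f,h}(s'|s,a)}-\sqrt{P_{g,h}(s'|s,a)}\Big)^2,\qquad
\Xi^{f,g}=\sum_{h=1}^H\ell_h^{f,g}(s_h,a_h)\in[0,2H],\\
\psi(x)=\min\big\{2H\sqrt{7Lx},\ 14H^2Lx/\beta\big\}+22Hx .
\end{gather*}
The function $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi(2H)\lesssim H^2\sqrt L$.

\begin{lm}\label{lm:perturb}
Let $f,g$ be any two models, not necessarily in $\cF$, and let $\pi$ be stable for $g$. Let $\pi'$ combine $\pi^{-n}$ with a best response of player $n$ under $f$. Then
\[
V_{f,n}^{\pi'}(\rho)-V_{f,n}^{\pi}(\rho)\le\E_f^\pi\psi(\Xi^{f,g})+\E_f^{\pi'}\psi(\Xi^{f,g})+1/T .
\]
\end{lm}

\section{Minimax Rates for General-sum Markov Games}\label{sec:dmg}

One factor $d$ in the sample complexity of \GMG\ pays for controlling all of $\Theta_h$ with adaptively collected data. We now replace it by $\kappa$.

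\subsection{Algorithm development}

\paragraph{Envelopes.}
Write $p$ for the true transition probabilities, viewed as a function of $(h,s,a,s')$. \DMG\ maintains an \emph{envelope} $(\lo,\up)$, called \emph{valid} if $0\le\lo\le p\le\up$. For a sub-stochastic kernel $p'$ and a policy $\nu$, let $d_{p',h}^\nu(s,a)$ be the step-$h$ occupancy given by the forward recursion from $\rho$. It is nondecreasing in $p'$. Hence a design planned under a valid $\lo$ collects, in expectation, at least the information it plans for.

\paragraph{The subroutine $\mathsf{Refine}(\cH,m)$.}
This subroutine spends $m$ trajectories to tighten the envelope at the steps in $\cH\subseteq[H]$. Put $\iota=2\kappa+8L$. The quantities below are kept separately for each $h\in\cH$, and we usually drop that index.
\begin{enumerate}
\item \emph{Plan.} Set $\Lambda_1=\lambda I$. For $k=1,\dots,m$, define $b_k=\sqrt\iota\,\|\phi\|_{\Lambda_k^{-1}}$ and $v_k=\up+b_k$ as functions of $(s,a,s')$. As functions of $(s,a)$, define
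\[
\omega_k=\sum_{s'}\frac{b_k^2}{v_k},\qquad c_k=\frac1{\max\{1,\omega_k\}},\qquad J_k=c_k\sum_{s'}\frac{\phi\phi^\top}{v_k}.
\]
By dynamic programming, find $\nu_k$ maximizing $\sum_{h\in\cH}\langle d_{\lo,h}^\nu,1\wedge\omega_{k,h}\rangle$. Set $\Lambda_{k+1}=\Lambda_k+\sum_{s,a}d_{\lo,h}^{\nu_k}(s,a)J_k(s,a)$. Define $b_{m+1}$ and $\omega_{m+1}$ by the same formulas.
\item \emph{Sample.} Run each $\nu_k$ once, and let $x_k=(s_k,a_k,s_k')$ be its step-$h$ transition. Compute
\[
\widehat\Lambda=\lambda I+\sum_kJ_k(s_k,a_k),\qquad
\widehat\theta=\widehat\Lambda^{-1}\sum_k c_k(s_k,a_k)\frac{\phi(x_k)}{v_k(x_k)} .
\]
\item \emph{Update.} Intersect each interval $[\lo,\up]$ with $[\phi^\top\widehat\theta-13b_{m+1},\ \phi^\top\widehat\theta+13b_{m+1}]$.
\end{enumerate}

\begin{algorithm}[h]
\caption{One epoch of the Design-based Markov Game solver (\DMG), with budget $M$}\label{alg:dmg}
\begin{algorithmic}[1]
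\STATE Set $K=\lceil3L\rceil$, $\lo=0$ and $\up=\sqrt d\,\|\phi\|_2$.
\STATE For $h=1,\dots,H$ in order, call $\mathsf{Refine}(\{h\},\lfloor M/(2HK)\rfloor)$ $K$ times.
\STATE Call $\mathsf{Refine}([H],\lfloor M/(2K)\rfloor)$ $K$ times.
\STATE Choose any model $g$ with $\lo\le P_g\le\up$, and return a policy that is stable for $g$.
\end{algorithmic}
\end{algorithm}

Line 2 learns how to reach each step. Line 3 then shares its trajectories among all steps, which saves a factor $H$. If $M<2HK$, or if the envelope ever contains no kernel, the epoch returns the product of the reference policies.

Epoch $j\ge0$ has budget $2^j$ and occupies rounds $2^j,\dots,2^{j+1}-1$, with at most one trajectory per round. In these rounds \DMG\ proposes the output of epoch $j-1$. In round 1 it proposes the product of the reference policies.

\subsection{Theoretical guarantee}

\begin{thm}\label{thm:dmg}
Under Assumption~\ref{asmp}, let $\Gamma=d(\kappa+L)H^3L^4$. For every $N$ and $\beta\ge0$, with probability at least $1-\delta$, \DMG\ satisfies
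\[
\Gap(\pi_t)\lesssim\min\Big\{\sqrt{\frac\Gamma t},\ \frac\Gamma{\beta t}\Big\}+\frac{H^2\Gamma}t\qquad\text{for all }t\le T .
\]
In particular, $\Reg(T)\lesssim\min\{\sqrt{\Gamma T},\ \Gamma L/\beta\}+H^2\Gamma L$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $H\ge4$, $N\ge1$ and $\beta\ge0$, and take integers $1\le k\le(d-1)/2$ and $M\ge dkH$. There is a class satisfying Assumption~\ref{asmp}, with $|\cS|\le2d^2$, $|\cA|=2^k$ and uniform references, such that the output $\widehat\pi$ of any algorithm using at most $M$ trajectories obeys
\[
\max_{f^\star\in\cF}\E\,\Gap(\widehat\pi)\gtrsim\min\Big\{\sqrt{\frac{dkH^3}M},\ \frac{dH^3}{\beta M}\Big\}.
\]
For $T\ge dkH$ there is such a class on which every algorithm using at most two trajectories per round has worst-case expected regret $\gtrsim\min\{\sqrt{dkH^3T},\ dH^3/\beta\}$.
\end{thm}

\paragraph{The minimax rate.}
A stable policy has nonnegative values in its own model, so it pays a penalty of at most $H$ per step. Its gap is therefore at most $2H^2$ in any model, and Theorem~\ref{thm:dmg} with $\delta=\varepsilon/(4H^2)$ also controls the expected gap.

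Let $d\ge3$, $H\ge4$, $\beta\le H^{-2}$ and $\varepsilon\le cH^{-2}$, for a small absolute constant $c$. Taking $k=1$, the two theorems show that the minimax number of trajectories for expected gap $\varepsilon$ is
\[
\frac{dH^3}{\varepsilon\max\{\varepsilon,\beta\}},
\]
up to a factor $\log(|\cS||\cA|)$ and logarithms of $d$, $H$ and $1/\varepsilon$. The hard instances have $\kappa\lesssim k+\log d$. Varying $k$ therefore shows that the rate $d\kappa H^3/\varepsilon^2$ at $\beta=0$ is tight in $\kappa$ as well.

\section{Conclusion}\label{sec:end}

KL regularization gives polylogarithmic regret in general-sum Markov games, provided the CCE is chosen with a KL margin. This needs neither bonuses nor a Nash oracle, and two trajectories per round suffice for any number of players.

Three questions remain. We do not know whether the factor $\kappa$ is needed in the $1/\beta$ regime, which matters when the joint action space is exponentially large. The additive term of Theorem~\ref{thm:dmg} limits its optimality to $\varepsilon,\beta\lesssim H^{-2}$. Finally, we do not know whether a bonus-free method can match \DMG.

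\appendix
\section{Proofs of Main Theorems}

\subsection{Auxiliary lemmas}

The first lemma is a form of the mean-to-variance inequality used in \cite{wang}.

\begin{lm}\label{lm:mean}
Let $p,q$ be distributions, $\ell=\sum(\sqrt p-\sqrt q)^2$, and let $W$ take values in $[0,B]$. Then $|\E_qW-\E_pW|\le2\sqrt{\mathrm{Var}_p(W)\,\ell}+B\ell$.
\end{lm}
\begin{proof}
Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Sum against $W-\E_pW$, and apply Cauchy--Schwarz to the first term.
\end{proof}

\begin{lm}[change of model]\label{lm:change}
If a function $G$ of the trajectory takes values in $[0,B]$, then $\E_f^\nu G\le2\E_g^\nu G+12B\,\E_g^\nu\Xi^{f,g}$ for every policy $\nu$.
\end{lm}
\begin{proof}
Take $B=1$ and $\Phi(y)=y+y^2$. Let $Y_h$ and $Y_h'$ be the conditional expectations of $G$ under $\PP_f^\nu$, given the trajectory up to $s_h$ and up to $a_h$ respectively. Actions have the same conditional law in both models, so $\E_g^\nu\Phi(Y_h)\le\E_g^\nu\Phi(Y_h')$ by Jensen's inequality.

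Now condition on the trajectory up to $a_h$. Let $\mu$ and $\sigma^2$ be the mean and variance of $Y_{h+1}$ under $g$, and let $\ell=\ell_h^{f,g}(s_h,a_h)$. Since $\Phi$ is 3-Lipschitz on $[0,1]$, Lemma~\ref{lm:mean} shows that the conditional mean of $\Phi(Y_{h+1})$ under $g$ is
\[
\Phi(\mu)+\sigma^2\ge\Phi(Y_h')-6\sigma\sqrt\ell-3\ell+\sigma^2\ge\Phi(Y_h')-12\ell .
\]
Sum over $h$, and use $\E_f^\nu G\le\E_g^\nu\Phi(Y_1)$ and $\Phi(Y_{H+1})=\Phi(G)\le2G$.
\end{proof}

\begin{lm}[self-weighted potential]\label{lm:pot}
Fix a step and $m\le T$. Let $\Lambda_1=\lambda I$ and $\Lambda_{k+1}=\Lambda_k+\sum_{s,a}\mu_k(s,a)\sum_{s'}\phi\phi^\top/v_k$. Suppose that $\mu_k\ge0$ has total mass at most $2$, and that $v_k\ge\|\phi\|_{\Lambda_k^{-1}}$ pointwise. Then
\[
\sum_{k=1}^m1\wedge\tr\big(\Lambda_k^{-1}(\Lambda_{k+1}-\Lambda_k)\big)\le6dL .
\]
\end{lm}
\begin{proof}
Let $B$ be the largest eigenvalue of $\Lambda_{m+1}$. Then $v_k\ge\|\phi\|_2/\sqrt B$, so \eqref{eq:feat} gives $B\le\lambda+2md\sqrt B$. Hence $B\le9m^2d^2$. For $A\succeq0$ we have $1\wedge\tr A\le2\log(1+\tr A)\le2\log\det(I+A)$. Telescoping bounds the sum by $2d\log(B/\lambda)\le2d\log(36d^3T^2)\le6dL$.
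\end{proof}

We also use two standard inequalities.

\begin{lm}\label{lm:conc}
\emph{(a) Matrix Chernoff \cite[Theorem 1.1]{tropp}.} If independent $d\times d$ matrices satisfy $0\preceq X_k\preceq RI$ and $\sum_k\E X_k\succeq I$, then $\sum_kX_k\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

\emph{(b) Bernstein.} If independent centered variables satisfy $|X_k|\le R$ and $\sum_k\E X_k^2\le V$, then $|\sum_kX_k|\le\sqrt{2Vx}+2Rx/3$ with probability at least $1-2e^{-x}$.
\end{lm}

\subsection{Properties of stable equilibria}

\subsubsection{Proof of Proposition~\ref{prop:stable}}

Fix $(h,s)$ and the values at step $h+1$, and write $Q_n=r_h^n+P_{g,h}V_{g,h+1,n}^\pi$. For $\beta=0$, a mixed Nash equilibrium of the payoffs $Q_n$ satisfies \eqref{eq:stable}. For $\beta>0$, Brouwer's theorem gives a product distribution with $q^n(b)\propto\pi_{\mathsf{ref}}^n(b)\exp(\E_{q^{-n}}Q_n(b,\cdot)/\beta)$ for all $n$, a quantal response equilibrium \cite{mp}. It satisfies
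\[
U_{h,s,n}(q)-U_{h,s,n}(y\times q^{-n})=\beta\KL(y\|q^n)=\beta\KL(y\times q^{-n}\|q).
\]
Backward induction now gives a stable product policy.

If we drop the KL margin from \eqref{eq:stable}, backward induction shows that no deviation has value above $V_{g,h,n}^\pi$. So every stable $\pi$ is a CCE. Comparing with the deviation to the reference policy also gives
\begin{equation}\label{eq:range}
0\le V_{g,h,n}^\pi\le H-h+1 .
\end{equation}

Finally, the entropy of $y$ cancels on the left of \eqref{eq:stable}, which equals
\[
\sum_{b\in\cA_n}y(b)\sum_{a^{-n}}q^{-n}(a^{-n})\Big[Q_n(b,a^{-n})+\beta\log\pi_{\mathsf{ref}}^n(b)+\beta\log\frac{q^{-n}(a^{-n})}{q(b,a^{-n})}\Big].
\]
This is linear in $y$, so it suffices to check point masses. It is convex in $q$, because $(x,z)\mapsto x\log(x/z)$ is jointly convex. The right side of \eqref{eq:stable} is concave in $q$. \qed

\subsubsection{Proof of Lemma~\ref{lm:perturb}}

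Let $W_h=V_{g,h,n}^\pi$, which lies in $[0,H]$ by \eqref{eq:range}. Along a trajectory, define
\[
\zeta_h=(P_{f,h}-P_{g,h})W_{h+1}(s_h,a_h),\qquad \sigma_h^2=\mathrm{Var}_{P_{f,h}(\cdot|s_h,a_h)}(W_{h+1}),\qquad Z=\sum_h\zeta_h .
\]
Abbreviate $\ell_h=\ell_h^{f,g}(s_h,a_h)$ and $\Xi=\Xi^{f,g}$. Lemma~\ref{lm:mean} gives
\begin{equation}\label{eq:zeta}
|\zeta_h|\le2\sigma_h\sqrt{\ell_h}+H\ell_h .
\end{equation}

\paragraph{Step 1: using the margin.}
For every Markov policy $\nu$, telescoping gives
\[
V_{f,n}^\nu(\rho)-\E_\rho W_1=\E_f^\nu\sum_h\big[U_{h,s_h,n}(\nu_h(s_h))-W_h(s_h)\big]+\E_f^\nu Z .
\]
The bracket vanishes for $\nu=\pi$. For $\nu=\pi'$ it is at most $-\beta\KL(\pi_h'(s_h)\|\pi_h(s_h))$, by \eqref{eq:stable}. The chain rule for KL divergence then yields
\begin{equation}\label{eq:margin}
V_{f,n}^{\pi'}(\rho)-V_{f,n}^\pi(\rho)\le\E_f^{\pi'}Z-\E_f^\pi Z-\beta\KL(\PP_f^{\pi'}\|\PP_f^\pi).
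\end{equation}

\paragraph{Step 2: bounding the total variance.}
Fix $\nu\in\{\pi,\pi'\}$ and write $\E=\E_f^\nu$. We claim that, from every step $k$ and state $s_k$,
\begin{equation}\label{eq:var}
\E\Big[\sum_{h\ge k}\sigma_h^2\,\Big|\,s_k\Big]\le6H^2+20H^2\,\E\Big[\sum_{h\ge k}\ell_h\,\Big|\,s_k\Big].
\end{equation}
For $\nu=\pi$, put $X_h=W_h(s_h)$ and $c_h=1$. For $\nu=\pi'$, put $X_h=H-W_h(s_h)$, and let $c_h\ge0$ be the penalty that player $n$ pays at $s_h$ under $\pi'$. In both cases $X_h\in[0,H]$, and
\[
X_h-\E[X_{h+1}|s_h]\le c_h+\E\big[|\zeta_h|\,\big|\,s_h\big],\qquad \E\Big[\sum_{h\ge k}c_h\,\Big|\,s_k\Big]\le H .
\]
For $\pi$, the first inequality is the Bellman equation with $r\le1$. For $\pi'$, it follows from $W_h(s)\ge U_{h,s,n}(\pi_h'(s))$ and $r\ge0$. The second holds for $\pi'$ because a best response has nonnegative value under $f$ from every state.

Since $x^2-y^2\le2H(x-y)_+$ on $[0,H]$,
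\[
\E[\sigma_h^2|s_h]\le\mathrm{Var}(X_{h+1}|s_h)\le\E[X_{h+1}^2|s_h]-X_h^2+2Hc_h+2H\,\E\big[|\zeta_h|\,\big|\,s_h\big].
\]
By \eqref{eq:zeta}, $2H|\zeta_h|\le\sigma_h^2/2+10H^2\ell_h$. Summing over $h\ge k$ and rearranging proves \eqref{eq:var}.

\paragraph{Step 3: bounding its tail.}
We use a stopping argument in the style of Garsia \cite{garsia}. Let $\Sigma=\sum_h\sigma_h^2/H^2$, $D=\E\,\Xi$ and $F(x)=\E(\Sigma-x)_+$ for $x\ge0$. Stop at the first step at which the partial sum of $\Sigma$ exceeds $x$. The overshoot is at most $1$, and \eqref{eq:var} applies from the next state. Hence, for almost every $x$,
\[
F(x)\le7\,\PP(\Sigma>x)+20D=-7F'(x)+20D .
\]
As $F$ is Lipschitz, $e^{x/7}(F(x)-20D)$ is nonincreasing. It is at most $6$ at $x=0$, by \eqref{eq:var}. Therefore
\begin{equation}\label{eq:tail}
\E(\Sigma-7L)_+\le20D+6e^{-L}.
\end{equation}

\paragraph{Step 4: combining the bounds.}
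By \eqref{eq:zeta}, Cauchy--Schwarz and $2\sqrt{xy}\le x+y$,
\begin{equation}\label{eq:Z}
|Z|\le2H\sqrt{\Sigma\,\Xi}+H\Xi\le z+H(\Sigma-7L)_++2H\Xi,\qquad z:=2H\sqrt{7L\,\Xi}.
\end{equation}
Let $x$ and $y$ be the probabilities of a trajectory under $\PP_f^{\pi'}$ and $\PP_f^\pi$. The KL divergence in \eqref{eq:margin} is at least $\sum(\sqrt x-\sqrt y)^2$. Factoring $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$ gives
\[
|x-y|\,z-\beta(\sqrt x-\sqrt y)^2\le(x+y)\min\{z,\ z^2/(2\beta)\}.
\]
Sum this over trajectories. For the last two terms of \eqref{eq:Z}, use $|x-y|\le x+y$ and \eqref{eq:tail}. They contribute at most $22H\,\E_f^\nu\Xi+6He^{-L}$ for each $\nu\in\{\pi,\pi'\}$. Since $12He^{-L}\le1/T$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:gmg}}

Let $\mu_{t,h}$ be the sum of the step-$h$ occupancies of $\pi_t$ and $\widetilde\pi_t$ under $f^\star$. Put $D_{t,h}(f)=\langle\mu_{t,h},\ell_h^{f,f^\star}\rangle\le4$. We need two lemmas, proved below.

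\begin{lm}\label{lm:mle}
With probability at least $1-\delta$, for all $t\le T$, $h\in[H]$ and $f\in\cF$,
\[
\textstyle\sum_{i<t}D_{i,h}(f)\le\cL_{t,h}(f)-\cL_{t,h}(f^\star)+\alpha .
\]
\end{lm}

\begin{lm}\label{lm:sens}
For each $h$ there are numbers $w_{t,h}\ge0$ with $\sum_{t\le T}w_{t,h}\le6dL$ and the following property. For all $f\in\cF$ and $k\ge1$, if $\sum_{i<t}D_{i,h}(f)\le k\alpha$, then $D_{t,h}(f)\le50k^2\alpha w_{t,h}$.
\end{lm}

We work on the event of Lemma~\ref{lm:mle}.

\paragraph{Step 1: $C_t$ bounds the gap.}
Lemma~\ref{lm:mle} with $f=\widehat f_t$ gives $\cE_t(f^\star)\le\alpha$. Since $f^\star$ is a candidate in line 3 of Algorithm~\ref{alg:gmg}, we get $\Gap(\pi_t)\le C_t$.

\paragraph{Step 2: bounding $C_t$.}
If $\cE_t(f_t)=\infty$, then $C_t=0$. Otherwise put $k=1+\cE_t(f_t)/\alpha$, so that $C_t=e^{2-k}\Gap_{f_t}(\pi_t)$. Let $x_t=\alpha\sum_hw_{t,h}$.

Since $\cL_{t,h}(f^\star)\ge\cL_{t,h}(\widehat f_t)$, Lemma~\ref{lm:mle} gives $\sum_{i<t}D_{i,h}(f)\le k\alpha$ for $f\in\{f_t,\widehat f_t\}$. Apply Lemma~\ref{lm:sens}, together with $\ell^{f,g}\le2\ell^{f,f^\star}+2\ell^{g,f^\star}$. With sums over the two policies $\nu=\pi_t,\widetilde\pi_t$,
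\[
\sum_\nu\E_{f^\star}^\nu\Xi^{f_t,f^\star}\le50k^2x_t,\qquad\sum_\nu\E_{f^\star}^\nu\Xi^{f_t,\widehat f_t}\le200k^2x_t .
\]
Now apply Lemma~\ref{lm:perturb} to $(f_t,\widehat f_t)$, and then Lemma~\ref{lm:change} to pass from $f_t$ to $f^\star$:
\begin{align*}
\Gap_{f_t}(\pi_t)&\le\sum_\nu\Big[2\E_{f^\star}^\nu\psi(\Xi^{f_t,\widehat f_t})+12\psi(2H)\,\E_{f^\star}^\nu\Xi^{f_t,f^\star}\Big]+\frac1T\\
&\lesssim k^2\Big(\psi(x_t)+\psi(2H)x_t+\frac1T\Big).
\end{align*}
The last step uses Jensen's inequality and $\psi(cx)\le c\psi(x)$ for $c\ge1$. As $k^2e^{2-k}\le4$, we obtain $C_t\lesssim\psi(x_t)+\psi(2H)x_t+1/T$.

\paragraph{Step 3: summing over rounds.}
Lemma~\ref{lm:sens} gives $\sum_tx_t\le X:=36d^2HL^2$. By concavity,
\[
\sum_tC_t\lesssim T\psi(X/T)+\psi(2H)X+1\lesssim\min\big\{H\sqrt{LXT},\ H^2LX/\beta\big\}+H^2\sqrt L\,X .
\]
Substituting $X$ proves the theorem. \qed

\subsubsection{Proof of Lemma~\ref{lm:mle}}

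This is the usual bracketing argument, with brackets scaled by $\|\phi\|_2$ to avoid a dependence on $|\cS|$. Fix $h$, and let $p=P_{f^\star,h}$ and $\epsilon=1/(8dT^2)$. Take an $\epsilon$-net $\mathcal N\subseteq\Theta_h$ of size at most $(1+2\sqrt d/\epsilon)^d\le e^{2dL}$. For $\theta\in\mathcal N$, put $u_\theta=\phi^\top\theta+\epsilon\|\phi\|_2$. If $\|f_h-\theta\|_2\le\epsilon$, then $P_{f,h}\le u_\theta\le P_{f,h}+2\epsilon\|\phi\|_2$.

Let $x_j$ be the step-$h$ transition of the $j$th trajectory, and $R_j=\sqrt{u_\theta(x_j)/p(x_j)}$. Write $\E_j$ for expectation given the past and the policy of that trajectory. The products of $R_j/\E_jR_j$ form a nonnegative martingale with mean one. By Ville's inequality and a union bound, with probability at least $1-\delta$ they stay below $H|\mathcal N|/\delta$ for all times, steps and net points.

For $\|f_h-\theta\|_2\le\epsilon$, Cauchy--Schwarz and \eqref{eq:feat} give
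\[
\E_jR_j=\E_j\sum_{s'}\sqrt{p\,u_\theta}\le1-\tfrac12\E_j\ell_h^{f,f^\star}+\sqrt{2\epsilon d},\qquad\sqrt{2\epsilon d}=\frac1{2T}.
\]
Take logarithms and sum over the at most $2T$ trajectories before round $t$:
\[
\tfrac12\big(\cL_{t,h}(f^\star)-\cL_{t,h}(f)\big)\le\sum_j\log R_j\le-\tfrac12\sum_{i<t}D_{i,h}(f)+1+\log(H/\delta)+2dL .
\]
The last three terms sum to at most $3dL=\alpha/2$. \qed

\subsubsection{Proof of Lemma~\ref{lm:sens}}

Fix $h$ and let $p=P_{f^\star,h}$. Apply Lemma~\ref{lm:pot} with the measures $\mu_{t,h}$ and $v_t=p+\sqrt\alpha\|\phi\|_{\Lambda_t^{-1}}$. Set $w_{t,h}=1\wedge\tr(\Lambda_t^{-1}(\Lambda_{t+1}-\Lambda_t))$, so that $\sum_tw_{t,h}\le6dL$.

Let $\Delta=f_h-f_h^\star$ and $z=\phi^\top\Delta$. Since $p$ and $p+z$ are nonnegative,
\begin{equation}\label{eq:huber}
\frac14\cdot\frac{z^2}{p+|z|}\le(\sqrt{p+z}-\sqrt p)^2\le2\cdot\frac{z^2}{p+|z|}.
\end{equation}
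Put $R=\max\{1,\|\Delta\|_{\Lambda_t}/\sqrt\alpha\}$. For $i\le t$ we have $\Lambda_i\preceq\Lambda_t$. Hence $|z|\le R\sqrt\alpha\|\phi\|_{\Lambda_i^{-1}}$ and $p+|z|\le Rv_i$. By the left half of \eqref{eq:huber},
\[
\|\Delta\|_{\Lambda_t}^2=\lambda\|\Delta\|_2^2+\sum_{i<t}\sum_{s,a,s'}\mu_{i,h}\frac{z^2}{v_i}\le1+4Rk\alpha\le5Rk\alpha .
\]
It follows that $R\le5k$.

The function $z^2/(p+|z|)$ increases with $|z|$, so it is at most $R^2\alpha\|\phi\|_{\Lambda_t^{-1}}^2/v_t$. The right half of \eqref{eq:huber} now gives $D_{t,h}(f)\le50k^2\alpha\tr(\Lambda_t^{-1}(\Lambda_{t+1}-\Lambda_t))$. If the trace exceeds $1$, use $D_{t,h}(f)\le4$ instead. \qed

\subsection{Proof of Theorem~\ref{thm:dmg}}

The effect of one call is described by the next lemma, proved below.

\begin{lm}\label{lm:refine}
Suppose $(\lo,\up)$ is valid and $m\le T$. With probability at least $1-\delta/T$, the call $\mathsf{Refine}(\cH,m)$ returns a valid envelope $(\lo',\up')$ with
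\[
\max_\nu\sum_{h\in\cH}\Big\langle d_{\lo,h}^\nu,\ 1\wedge\sum_{s'}\frac{(\up'-\lo')^2}{\up}\Big\rangle\lesssim\frac{\iota dL|\cH|}m .
\]
\end{lm}

Each epoch starts from a valid envelope, and at most $T$ calls are completed. So with probability at least $1-\delta$, all of them satisfy the lemma. We work on this event and fix a completed epoch with $M\ge2HK$. Define the \emph{width} of an envelope by $\chi_h(s,a)=1\wedge\sum_{s'}(\up-\lo)^2/\up$.

\paragraph{Step 1: a block of $K$ calls.}
Let $(\lo_j,\up_j)$, $0\le j\le K$, be the nested envelopes in a block of calls to $\mathsf{Refine}(\cH,m)$. At each transition, either $\up_K\le2^{-K}\up_0$, or $\up_j\ge\up_{j-1}/2$ for some $j$. The ratio $(\up-\lo)^2/\up$ cannot grow when the interval shrinks. Hence
\[
\frac{(\up_K-\lo_K)^2}{\up_K}\le2^{-K}\up_0+2\sum_{j=1}^K\frac{(\up_j-\lo_j)^2}{\up_{j-1}} .
\]
By \eqref{eq:feat}, $2^{-K}\sum_{s'}\up_0\le2^{-K}d^{3/2}\le1/T$. Also $d_{\lo_0,h}^\nu\le d_{\lo_{j-1},h}^\nu$. So Lemma~\ref{lm:refine} bounds the width $\chi$ at the end of the block:
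\begin{equation}\label{eq:block}
\max_\nu\sum_{h\in\cH}\langle d_{\lo_0,h}^\nu,\chi_h\rangle\lesssim\frac{\iota dL^2|\cH|}m .
\end{equation}

Let $(\lo^\circ,\up^\circ)$ be the envelope after line 2 of Algorithm~\ref{alg:dmg}, with width $\chi^\circ$. Let $\chi^\bullet$ be the width after line 3. The occupancy at step $h$ depends only on earlier steps, and line 2 has finished with those when it treats step $h$. Thus \eqref{eq:block} gives, for some $\eta\lesssim\iota dHL^3/M$ and every $\nu$,
\begin{equation}\label{eq:widths}
\langle d_{\lo^\circ,h}^\nu,\chi_h^\circ\rangle\le\eta\quad\text{for each }h,\qquad\sum_h\langle d_{\lo^\circ,h}^\nu,\chi_h^\bullet\rangle\le\eta .
\end{equation}

\paragraph{Step 2: passing to the true model.}
Let $\widetilde p=p\wedge\big((1+1/H)\lo^\circ\big)$. Then $d_{\widetilde p,h}^\nu\le e\,d_{\lo^\circ,h}^\nu$. Wherever $p>\widetilde p$, we have $\up^\circ-\lo^\circ>\up^\circ/(H+1)$, and so
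\[
p-\widetilde p\le\up^\circ-\lo^\circ\le(H+1)(\up^\circ-\lo^\circ)^2/\up^\circ .
\]
Since also $\sum_{s'}(p-\widetilde p)\le1$, this sum is at most $(H+1)\chi_h^\circ$.

Let $\widetilde\PP^\nu\le\PP_{f^\star}^\nu$ be the sub-probability measure on trajectories generated by $\nu$ and $\widetilde p$. By \eqref{eq:widths}, its missing mass is
\[
\sum_h\Big\langle d_{\widetilde p,h}^\nu,\sum_{s'}(p-\widetilde p)\Big\rangle\le eH(H+1)\eta .
\]
Both $P_g$ and $p$ lie in the final envelope, and $(\sqrt{\up}-\sqrt{\lo})^2\le(\up-\lo)^2/\up$. Together with $\ell\le2$, this gives $\ell_h^{f^\star,g}\le2\chi_h^\bullet$. So $\int\Xi^{f^\star,g}\,d\widetilde\PP^\nu\le2e\eta$, again by \eqref{eq:widths}. Apply Jensen's inequality to $\widetilde\PP^\nu$, and bound $\psi$ by $\psi(2H)$ on the missing mass. For every $\nu$,
\[
\E_{f^\star}^\nu\psi(\Xi^{f^\star,g})\le\psi(2e\eta)+eH(H+1)\eta\,\psi(2H).
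\]

\paragraph{Step 3: combining the bounds.}
We have $H^2L\eta\lesssim\Gamma/M$. By Lemma~\ref{lm:perturb}, the output of the epoch has gap
\[
\lesssim\min\big\{\sqrt{\Gamma/M},\ \Gamma/(\beta M)\big\}+H^2\Gamma/M .
\]
This also holds when $M<2HK$, and in round 1 with $M=1$, because the reference policy has gap at most $H$. The policy proposed in round $t\ge2$ comes from an epoch with $M>t/4$. This proves the bound on $\Gap(\pi_t)$, and summing over $t$ gives the regret. \qed

\subsubsection{Proof of Lemma~\ref{lm:refine}}

Condition on the past. The policies and weights of the call are then deterministic, and its trajectories are independent. Write $\Lambda=\Lambda_{m+1}$ and $b=b_{m+1}$.

\paragraph{Step 1: the design.}
By construction, $\tr(\Lambda_k^{-1}J_k)=(1\wedge\omega_k)/\iota\le1/\iota$. Lemma~\ref{lm:pot} with $\mu_k=c_kd_{\lo,h}^{\nu_k}$ gives $\sum_k\langle d_{\lo,h}^{\nu_k},1\wedge\omega_{k,h}\rangle\le6\iota dL$ for each $h\in\cH$. Since $\omega_{m+1}\le\omega_k$ and $\nu_k$ is a maximizer,
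\begin{equation}\label{eq:design}
\max_\nu\sum_{h\in\cH}\langle d_{\lo,h}^\nu,1\wedge\omega_{m+1,h}\rangle\le6\iota dL|\cH|/m .
\end{equation}

\paragraph{Step 2: the Gram matrix.}
Fix $h\in\cH$. Validity gives $\E\widehat\Lambda\succeq\Lambda$. Each matrix $\Lambda^{-1/2}J_k\Lambda^{-1/2}$ has trace at most $1/\iota$. Split $\lambda\Lambda^{-1}\preceq I$ into $\lceil\iota\rceil$ equal deterministic summands, and apply Lemma~\ref{lm:conc}(a). With probability at least $1-de^{-\iota/8}$, we get $\widehat\Lambda\succeq\Lambda/2$.

\paragraph{Step 3: validity.}
Condition on the pairs $(s_k,a_k)_{k\le m}$ at step $h$, and assume $\widehat\Lambda\succeq\Lambda/2$. The vectors $Y_k=c_k\phi(x_k)/v_k(x_k)$ are then independent, with means $J_kf_h^\star$. With $\xi=\sum_k(Y_k-\E Y_k)$, we have $\widehat\theta-f_h^\star=\widehat\Lambda^{-1}(\xi-\lambda f_h^\star)$.

Fix $y$ with $\|y\|_{\widehat\Lambda^{-1}}=1$. Since $p\le v_k$ and $c_k\le1$, we have $\E Y_kY_k^\top\preceq J_k$, so $\sum_k\E(y^\top\widehat\Lambda^{-1}Y_k)^2\le1$. Since $v_k\ge b_k$ and $\widehat\Lambda\succeq\Lambda_k/2$, we also have $|y^\top\widehat\Lambda^{-1}Y_k|\le\sqrt{2/\iota}$. Lemma~\ref{lm:conc}(b) gives $|y^\top\widehat\Lambda^{-1}\xi|\le4\sqrt\iota$ with probability at least $1-2e^{-\iota}$.

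If $\kappa<d$, take a union bound over the at most $|\cS|^2|\cA|\le e^{2\kappa}$ normalized features. If $\kappa=d$, take it over a $1/2$-net of the unit sphere of $\|\cdot\|_{\widehat\Lambda^{-1}}$. Such a net has at most $5^d\le e^{2\kappa}$ points and costs a factor $2$. The ridge term obeys $\lambda\|f_h^\star\|_{\widehat\Lambda^{-1}}\le\sqrt{\lambda d}=1/2$. In both cases, every feature satisfies
\[
|\phi^\top\widehat\theta-p|\le(8\sqrt\iota+1/2)\|\phi\|_{\widehat\Lambda^{-1}}\le13b .
\]
Over all $h\in\cH$, the failure probability is at most $H(de^{-\iota/8}+2e^{2\kappa-\iota})\le\delta/T$.

\paragraph{Step 4: the width.}
The update gives $\up'-\lo'\le\min\{26b,\up\}$. Considering the cases $b\le\up$ and $b>\up$ separately,
\[
(\up'-\lo')^2/\up\le2\cdot26^2\,b^2/(\up+b).
\]
The sum of the right side over $s'$ is $2\cdot26^2\omega_{m+1}$, so \eqref{eq:design} completes the proof. \qed

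\subsection{Proof of Theorem~\ref{thm:lower}}

We combine Assouad's method with a waiting state, as in \cite{domingues}. A two-point bound on the regularized loss like the one in Step 2 appears in \cite{aliu}.

\paragraph{Step 1: the instance.}
Let $H_0=\lfloor H/2\rfloor$, $H_1=H-H_0-1\ge H/4$ and $m=\lfloor(d-1)/(2k)\rfloor\ge d/(6k)$. Set $\Delta^2=H_0m/(64M)$. The assumption on $M$ gives $k\Delta\le1/4$.

Player 1 has actions $a\in\{\pm1\}^k$. The other players have one action and zero reward. There are a waiting state, $m$ context states, and two absorbing states called good and bad.

Play starts in the waiting state. At step $h\le H_0$ it moves to a uniformly random context with probability $1/(H_0-h+1)$, and otherwise it stays. So under every policy, each pair $(h,c)\in\{2,\dots,H_0+1\}\times[m]$ is visited with probability $1/(H_0m)$. From $(h,c)$, play moves to the good state with probability $1/2+\Delta\langle\tau_{h,c},a\rangle$, and otherwise to the bad state. The signs $\tau_{h,c}\in\{\pm1\}^k$ index the class. Player 1 earns $1$ in the good state at each of the last $H_1$ steps, and nothing else.

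To check Assumption~\ref{asmp}, let $\phi^0$ be the kernel with $\Delta=0$. Let $\phi^{c,j,\pm}$ agree with $\phi^0$ except at context $c$, where the good state has probability $(1\pm a_j)/2$. At steps $2,\dots,H_0+1$ the kernel is
\[
\phi^0+\Delta\sum_{c,j}\tau_{h,c,j}\big(\phi^{c,j,+}-\phi^{c,j,-}\big),
\]
and at the other steps it is $\phi^0$. This uses $2mk+1\le d$ kernels, and we pad with copies of $\phi^0$ of weight zero. The squared parameter norm is at most $1+2mk\Delta^2\le d$. Finally, attach to every state a label in $[d]$, drawn uniformly and afresh at each step. Then each feature coordinate is at most $1/d$, so $\|\phi\|_2\le1$, and $|\cS|=(m+3)d\le2d^2$.

\paragraph{Step 2: the loss.}
Let $\gamma=H_1\Delta$. Let $I(y)\le y^2$ be the KL divergence of a sign with mean $y$ from a uniform sign. Put $G=\max_{|y|\le1}\{\gamma y-\beta I(y)\}$. Choosing $y=\frac12\min\{1,\gamma/\beta\}$ shows that $G\ge\frac14\min\{\gamma,\gamma^2/\beta\}$.

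For a policy $\pi$, let $y_{h,c,j}$ be the mean of $a_j$ at $(h,c)$, averaged over labels. KL divergence from the uniform distribution is convex and superadditive over coordinates. Also, player 1 can attain the value $H_1/2+kG$, by playing independent signs at the contexts and uniformly elsewhere. Hence
\[
\Gap(\pi)\ge\frac1{H_0m}\sum_{h,c,j}R_{\tau_{h,c,j}}(y_{h,c,j}),\qquad R_\pm(y)=G\mp\gamma y+\beta I(y).
\]
Both $R_+$ and $R_-$ are nonnegative, and $R_++R_-\ge2G$.

\paragraph{Step 3: the testing bound.}
Consider two models that differ in one sign $\tau_{h,c,j}$. The expected number of visits to $(h,c)$ is at most $M/(H_0m)$. The success probabilities there lie in $[1/4,3/4]$ and differ by $2\Delta$, so each visit contributes at most $64\Delta^2/3$ to the KL divergence. By the chain rule, the laws of the data are within KL divergence $1/3$. By Pinsker's inequality, they are within total variation $1/2$. The two expected losses in this coordinate therefore sum to at least $G$.

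Averaging over uniformly random signs gives $\E\,\Gap(\widehat\pi)\ge kG/2$. Since $\gamma^2\gtrsim dH^3/(kM)$, the first claim follows. For the second, take $M=2T$, apply the averaged bound to each $\pi_t$, and sum over $t$. \qed

\end{document}
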